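\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[2]{\langle#1,#2\rangle}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\far}{\ell_{\mathrm{far}}}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Id}{Id}

\title{\textsf{Meshulam's boundedness theorem for closed convex sets:\\
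innate regularity at infinity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Relaxed projections onto finitely many affine subspaces of a Euclidean space, applied in any order, generate a bounded sequence, whether or not the subspaces meet. Bauschke and Tung proved this in Hilbert space for innately regular affine subspaces and for polyhedra. It is false for general convex sets.

We introduce a geometric condition on a finite family of closed convex sets, innate regularity at infinity, and prove that it implies boundedness in every Hilbert space, even if the sets undergo bounded translations from step to step. The condition is also necessary for this conclusion for all convex sets in Euclidean space and, in Hilbert space, for cones and for sets that are finite-dimensional modulo a subspace. As an application, we find the largest class of convex sets to which the Euclidean theorem extends. It contains every set defined by finitely many convex polynomial inequalities.
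\end{abstract}

\section{Introduction}

In all that follows,
\begin{equation}
\boxed{\text{$X$ denotes a real Hilbert space with closed unit ball $B$,}}
\end{equation}
and
\begin{equation}
\boxed{\text{$\CC=(C_i)_{i\in I}$ is a finite family of nonempty closed convex sets in $X$, with $I\neq\varnothing$.}}
\end{equation}
We write $P_C$ for the projector onto $C$ and $R_{C,\mu}:=(1-\mu)\Id+\mu P_C$. Given $r\geq0$ and $\lambda\in\left]0,2\right[$, an \emph{$(r,\lambda)$-orbit} of $\CC$ is a finite or infinite sequence satisfying
\begin{equation}\label{e:orbit}
\boxed{x_{n+1}=R_{C_{i_n}+t_n,\lambda_n}x_n,\quad\text{where}\quad i_n\in I,\quad \norm{t_n}\leq r,\quad \lambda_n\in[0,\lambda].}
\end{equation}
The classical case is $r=0$. There, boundedness is obvious when the sets have a common point. Aharoni, Duchet, and Wajnryb \cite{ADW} and Meshulam \cite{Mesh} discovered that affine subspaces of a Euclidean space need no common point (see \cite{BGP} for certain infinite families of lines). The following two extensions are \cite[Theorem~3.2]{BT1} and the main result of \cite{BT2}.

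\begin{fact}[Bauschke--Tung]\label{f:BT}
Let $\lambda\in\left]0,2\right[$. Every $(0,\lambda)$-orbit of $\CC$ is bounded if either
\begin{enumerate}[\rm(i)]
\item all the sets are polyhedral, or
\item all the sets are affine and their parallel linear subspaces are innately regular.\footnote{Closed linear subspaces $(L_i)_{i\in I}$ are \emph{regular} if $d_{\cap_iL_i}\leq\kappa\max_id_{L_i}$ for some $\kappa$; equivalently, if $\sum_iL_i^\perp$ is closed. They are \emph{innately regular} if every nonempty subfamily is regular. See \cite{B95,GT,BT2}.}
\end{enumerate}
\end{fact}

Both results rest on linearity. The proof of (ii) uses an explicit formula for $x_n$, and (i) is reduced to the affine hulls of the faces. Once a boundary is curved, the conclusion can fail: alternating projections between $\RR\times\{0\}$ and the epigraph of $\exp$ escape to infinity \cite[Example~4.1]{BT1}. Reem and Censor \cite{RC}, who extended (ii) to summable errors and to string-averaging, gave further counterexamples.

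\emph{Our aim is to find the geometric property of general closed convex sets that is responsible for boundedness.}

Neither hypothesis in Fact~\ref{f:BT} depends on where the sets are located. This is natural, since it is usually an error in location that makes a problem inconsistent. We therefore call $\CC$ \emph{stably bounded} if, for all $r\geq0$ and $\lambda\in\left]0,2\right[$, there is $\beta\geq0$ such that every $(r,\lambda)$-orbit satisfies
\begin{equation}\label{e:stable}
(\forall n)\quad\norm{x_n}\leq\norm{x_0}+\beta.
\end{equation}
The property we propose, \emph{innate regularity at infinity} (Definition~\ref{d:reg}), asks that every subfamily coincide, on arbitrarily large balls, with a regular family of parallel cylinders. We prove the following.
\begin{itemize}
\item It implies stable boundedness in every Hilbert space (Theorem~\ref{t:main}).
\item It is \emph{equivalent} to stable boundedness for all families in Euclidean space. In Hilbert space, the same holds for cones and for sets that are finite-dimensional modulo a subspace (Theorem~\ref{t:char}).
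\item In Euclidean space, both properties are equivalent to a condition on \emph{consistent} problems alone: whenever boundedly translated copies of the sets meet, they meet in a fixed ball (Theorem~\ref{t:char}).
\item There is a largest class of convex sets to which Meshulam's theorem extends, and it contains all convex polynomial constraints (Corollary~\ref{c:largest} and Proposition~\ref{p:poly}).
\end{itemize}

From \cite{BT2} we take the induction on the number of sets and the idea of cutting an orbit whenever all sets have been used; inductions of this type go back to Amemiya and And\^o \cite{AA}. In \cite{BT2}, each block is a strict contraction transversally to the intersection of the parallel subspaces, by an estimate of G\"unt\"urk and Thao \cite{GT}. We have no such estimate. We show instead, by averaging in the weak topology, that the blocks lose norm on average.

Here is the plan. Section~\ref{s:aux} introduces regularity at infinity. Section~\ref{s:far} contains the estimates that lead to the main result in Section~\ref{s:main}. The converse is proved in Section~\ref{s:conv}, and Section~\ref{s:ex} offers applications and limiting examples. Our notation is that of \cite{BC,Rock}; in particular, $d_C$ is the distance function and $\rec C$ the recession cone of $C$.

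\section{Auxiliary results}\label{s:aux}

\begin{fact}\label{f:basic}
Let $C\subseteq X$ be nonempty, closed, and convex. Let $\mu\in[0,2]$, $x\in X$, and $u:=x-P_Cx$.
\begin{enumerate}[\rm(i)]
\item $R_{C,\mu}$ is nonexpansive, $\scal{u}{c-P_Cx}\leq0$ for $c\in C$, and $\scal uv\leq0$ for $v\in\rec C$.
\item For every $\rho\geq0$, there is $\nu\in[0,1]$ with $P_{C+\rho B}\,x=R_{C,\nu}x$.
\item For $x^+:=R_{C,\mu}x$ and every $y\in X$,
\[
\norm{x^+-y}^2\leq\norm{x-y}^2-\norm{x^+-x}\big((2-\mu)\norm u-2d_C(y)\big).
\]
\item If $s_k\to+\infty$ and $x_k/s_k\weak\xi$, then $d_{\rec C}(\xi)\leq\varliminf d_C(x_k)/s_k$.
\end{enumerate}
\end{fact}
\begin{proof}
Items (i) and (ii) are standard; see \cite{BC}. For (iii), expand $\norm{x-y-\mu u}^2$ and use $\scal u{x-y}\geq\norm u^2+\scal u{P_Cy-y}\geq\norm u^2-\norm u\,d_C(y)$. For (iv), we may assume that $d_C(x_k)/s_k$ converges to a finite limit and that $P_Cx_k/s_k\weak v$. For $c\in C$, the point $c+v$ is the weak limit of $(1-1/s_k)c+P_Cx_k/s_k\in C$. Hence $v\in\rec C$, and $\norm{\xi-v}\leq\lim d_C(x_k)/s_k$.
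\end{proof}

\begin{fact}[Bregman \cite{Breg}]\label{f:breg}
Cyclic projections onto finitely many closed convex sets with nonempty intersection converge weakly to a point of the intersection.
\end{fact}

The next observation is elementary; see \cite[Theorem~9]{RC} for a related principle.

\begin{lemma}\label{l:ub}
Consider the orbits generated by a set of nonexpansive operators on $X$. If each orbit starting at one given point $z$ is bounded, then \eqref{e:stable} holds for all orbits, with a single $\beta$.
\end{lemma}
\begin{proof}
If the set of points reachable from $z$ were unbounded, then by nonexpansiveness the same would hold for every starting point, and concatenation would yield an unbounded orbit starting at $z$. So this set lies in some ball $\rho B$, and every orbit satisfies $\norm{x_n}\leq\norm{x_0-z}+\rho$.
\end{proof}

\begin{definition}[regularity at infinity]\label{d:reg}
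The family $\CC$ is \emph{regular at infinity} if there is a closed linear subspace $W$, called an \emph{axis}, such that
\begin{align}
&(\exists\kappa>0)(\forall x\in X)\quad d_W(x)\leq\kappa\big(1+\max_{i\in I}d_{C_i}(x)\big),\tag{R1}\label{R1}\\
&(\forall\rho>0)(\exists z\in W)(\forall i\in I)\quad z+\big((C_i+W)\cap\rho B\big)\subseteq C_i.\tag{R2}\label{R2}
\end{align}
It is \emph{innately regular at infinity} if every nonempty subfamily is regular at infinity.
\end{definition}

Condition \eqref{R2} says that each $C_i$ agrees with the cylinder $C_i+W$ on the ball $z+\rho B$. Regularity at infinity and stable boundedness are unaffected when the sets are translated individually. In proofs we therefore assume that
\begin{equation}
\boxed{(\forall i\in I)\quad 0\in C_i.}
\end{equation}
The inconsistency is then carried by the vectors $t_n$ in \eqref{e:orbit}.

\begin{remark}
If the $C_i$ are linear subspaces, then \eqref{R2} means $W\subseteq\bigcap_iC_i$, and \eqref{R1} forces equality. By homogeneity, we recover the usual regularity. A family with a bounded member has the axis $\{0\}$. A family whose intersection contains arbitrarily large balls has the axis $X$. The epigraph of a parabola thus shows that an axis need not be spanned by recession directions.
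\end{remark}

\begin{lemma}[cylinders and sections]\label{l:cyl}
Let $W$ be a closed linear subspace satisfying \eqref{R2}.
\begin{enumerate}[\rm(i)]
\item Each $C_i+W$ is closed. If $z$ corresponds to $\rho$ in \eqref{R2}, then
\[
P_{C_i+t}(z+x)=z+P_{C_i+W+t}\,x\quad\text{whenever}\quad\norm x+\norm t\leq\rho.
\]
\item If $\CC$ is innately regular at infinity with axis $W$, then the family of \emph{sections} $C_i':=P_{W^\perp}(C_i)$ is innately regular at infinity in $W^\perp$, with axis $\{0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): The set $(C_i+W)\cap\rho B=(C_i-z)\cap\rho B$ is closed for each $\rho$. Put $p:=P_{C_i+W+t}\,x$. Then $p-t\in C_i+W$ and $\norm{p-t}\leq\norm{x-t}\leq\rho$, so $z+p\in C_i+t$. But $z+p$ is the point nearest to $z+x$ in the larger set $C_i+W+t$.

(ii): Let $W_J$ be an axis of a subfamily $(C_i)_{i\in J}$, with constant $\kappa$. Given $w\in W$, \eqref{R2} yields $z$ such that $z$ and $z+w$ lie in all the sets. Hence $d_{W_J}\leq2\kappa$ on $W$, and so $W\subseteq W_J$. We claim that $W_J':=W_J\cap W^\perp$ is an axis of $(C_i')_{i\in J}$. Let $x\in W^\perp$. By (i) for $W_J$, there is $z\in W_J$ with $d_{C_i}(z+x)=d_{C_i+W_J}(x)\leq d_{C_i'}(x)$ for all $i\in J$. Since $d_{W_J'}(x)=d_{W_J}(z+x)$, we obtain \eqref{R1}. Applying $P_{W^\perp}$ to the inclusion \eqref{R2} for $W_J$ gives \eqref{R2} for $W_J'$.
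\end{proof}

Note that $P_{C_i+W+t}(w+x)=w+P_{C_i'+P_{W^\perp}t}\,x$ for $w\in W$ and $x\in W^\perp$. Thus the cylinders and the sections have the same orbits starting at $0$, and these lie in $W^\perp$.

\section{Random products far from the origin}\label{s:far}

This section prepares the induction step. We assume that $\CC$ is innately regular at infinity, we fix an axis $W_J$ of each nonempty subfamily $(C_i)_{i\in J}$, and we assume that
\begin{equation}\label{e:hyp}
\boxed{\text{$(C_i+W_J)_{i\in J}$ is stably bounded whenever $\varnothing\neq J\subsetneq I$.}}
\end{equation}
Fix $r\geq 0$ and $\lambda\in\left]0,2\right[$. Let $\kappa$ serve in \eqref{R1} for all subfamilies. Choose $\beta\geq0$ such that the $(r,\lambda)$-orbits of the families in \eqref{e:hyp} that start at $0$ stay in $\beta B$. For $\varnothing\neq J\subsetneq I$, let $z_J\in W_J$ correspond to $\rho=\beta+1+r$ in \eqref{R2}. Put $W_\varnothing:=X$, $z_\varnothing:=0$, and
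\begin{gather*}
\delta_J:=\max_{i\in J}d_{C_i}\quad(J\neq\varnothing),\qquad \varphi(x):=\max_{J\subsetneq I}|\scal x{z_J}|,\\
G:=\beta+1+\max_{J\subsetneq I}\norm{z_J},\qquad\theta:=1-\lambda/2,\qquad M_0:=2(G+r)/\theta.
\end{gather*}
Roughly speaking, an orbit that comes near only the sets indexed by $J$ cannot move away from $z_J$. Each change of $J$ changes this reference point and may increase the norm by a bounded amount. We must show that these gains do not accumulate.

\begin{definition}[run]
A \emph{run} is a finite $(r,\lambda)$-orbit $\pi=(x_a,\dots,x_b)$, together with the data $(i_n,t_n,\lambda_n)$. Given a \emph{threshold} $M\geq M_0$, the step from $x_n$ to $x_{n+1}$ is \emph{near} if $d_{C_{i_n}+t_n}(x_n)\leq M$, and \emph{far} otherwise. We call $\pi$ a \emph{$J$-run} if $i_n\in J$ for all near steps. We set
\begin{align*}
E(\pi)&:=\norm{x_b}^2-\norm{x_a}^2,&\omega(\pi)&:=\max_{a\leq m,n\leq b}\varphi(x_m-x_n),\\
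\ell_J(\pi)&:=\sum_{a\leq n<b}\norm{P_{W_J}(x_{n+1}-x_n)},&\far(\pi)&:=\sum_{\text{far steps}}\norm{x_{n+1}-x_n}.
\end{align*}
\end{definition}

When a run is cut into pieces, consecutive pieces share an endpoint, so $E$ is additive.

\begin{lemma}\label{l:comp}
Let $J\subsetneq I$, and let $\pi=(x_a,\dots,x_b)$ be a $J$-run. Then
\begin{equation}\label{e:comp}
E(\pi)+2\ell_J(\pi)+\theta M\far(\pi)\leq2\scal{x_b-x_a}{z_J}+2\beta\,d_{W_J}(x_b).
\end{equation}
If $\pi$ lies in $sB$, then the right side is at most $4Gs$.
\end{lemma}
\begin{proof}
Put $y_a:=0$. Set $y_{n+1}:=R_{C_{i_n}+W_J+t_n,\lambda_n}y_n$ if step $n$ is near, and $y_{n+1}:=y_n$ if it is far. Then $y_n\in W_J^\perp\cap\beta B$. Let $e_n:=x_n-z_J-y_n$, and let $w\in W_J\cap B$.

If step $n$ is near, then by Lemma~\ref{l:cyl}(i) the operator $R_{C_{i_n}+t_n,\lambda_n}$ maps $z_J+y_n+w$ to $z_J+y_{n+1}+w$. Hence $\norm{e_{n+1}-w}^2\leq\norm{e_n-w}^2$. If step $n$ is far, apply Fact~\ref{f:basic}(iii) with $y=z_J+y_n+w$. As $2d_{C_{i_n}+t_n}(y)\leq2(G+r)\leq\theta M$ and $2-\lambda_n\geq2\theta$, we obtain
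\[
\norm{e_{n+1}-w}^2\leq\norm{e_n-w}^2-\theta M\norm{x_{n+1}-x_n}.
\]
In both cases, expand the squares and choose $w$, depending on $n$, so that $\scal{e_{n+1}-e_n}w=-\norm{P_{W_J}(x_{n+1}-x_n)}$. Summation gives
\[
\norm{e_b}^2+2\ell_J(\pi)+\theta M\far(\pi)\leq\norm{x_a-z_J}^2.
\]
Since $y_b\in W_J^\perp\cap\beta B$, we have $\norm{e_b}^2\geq\norm{x_b-z_J}^2-2\beta\,d_{W_J}(x_b)$, and \eqref{e:comp} follows. In $sB$, its right side is at most $(4\norm{z_J}+2\beta)s\leq 4Gs$.
\end{proof}

\begin{lemma}\label{l:split}
Let $\varnothing\neq J\subseteq I$ and $h>0$. Let $(x_a,\dots,x_b)$ be a $J$-run with $\delta_J(x_n)\geq M+r+h$ for $a\leq n<b$. Then it can be cut into pieces, called \emph{phases}, such that each phase is a $J'$-run for some $J'\subsetneq J$, and each phase but the last has diameter at least $h$.
\end{lemma}
\begin{proof}
Let $(x_a,\dots,x_m)$ be the longest initial piece that is a $J'$-run for some $J'\subsetneq J$, and suppose that $m<b$. Pick $i\in J$ with $d_{C_i}(x_a)\geq M+r+h$. By maximality, some step $n\in\{a,\dots,m\}$ is near and has $i_n=i$. Then $d_{C_i}(x_n)\leq M+r$, so $\norm{x_n-x_a}\geq h$. In particular $m>a$, and we repeat the argument from $x_m$.
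\end{proof}

The next estimate says that a run which travels far loses norm, unless its motion is detected by the finitely many vectors $z_J$.

\begin{proposition}\label{p:energy}
There are $A,\alpha>0$ such that, for every threshold $M\geq M_0$, every $J\subsetneq I$, and every $J$-run $\pi$,
\begin{equation}\label{e:energy}
E(\pi)\leq A\big(M+\omega(\pi)\big)-\alpha\diam\pi.
\end{equation}
\end{proposition}
\begin{proof}
We find constants for each $J$ by induction on $|J|$. It suffices to prove \eqref{e:energy} with $\diam\pi$ replaced by the distance between the endpoints. Indeed, cutting $\pi$ at two points that realize its diameter then gives \eqref{e:energy} with $3A$ in place of $A$. For $J=\varnothing$, \eqref{e:comp} yields $E(\pi)\leq-2\norm{x_b-x_a}$.

Now let $J\neq\varnothing$, and let $A,\alpha$ work for all $J'\subsetneq J$. Given a $J$-run $\pi=(x_a,\dots,x_b)$, put $\sigma:=M+\omega(\pi)\geq1$ and $h:=2A\sigma/\alpha$. Call an index $n$ \emph{close} if $\delta_J(x_n)<M+r+h$. We estimate three kinds of pieces $\pi'=(x_m,\dots,x_n)$ of $\pi$.

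\emph{No index is close, except possibly $n$.} Apply Lemma~\ref{l:split}. Each phase $\tau$ satisfies $E(\tau)\leq A\sigma-\alpha\diam\tau$, which is at most $-\frac\alpha2\diam\tau$ unless $\tau$ is the last phase. Hence
\[
E(\pi')\leq A\sigma-\tfrac\alpha2\norm{x_n-x_m}.
\]

\emph{Both $m$ and $n$ are close.} By \eqref{R1}, $x_m$ and $x_n$ are within $H:=\kappa(1+M+r+h)$ of $W_J$. Thus $\ell_J(\pi')\geq\norm{x_n-x_m}-2H$, and \eqref{e:comp} gives
\[
E(\pi')\leq2\sigma+(2\beta+4)H-2\norm{x_n-x_m},\quad\text{where}\quad H\leq\kappa(2+r+2A/\alpha)\sigma.
\]

\emph{A single step, of length $s$.} Fact~\ref{f:basic}(iii) with $y=0$ gives
\[
E(\pi')\leq-s(\theta s-2r)\leq\tfrac{(2r+1)^2}{4\theta}\,\sigma-s.
\]

If $\pi$ has no close index, it is of the first kind. Otherwise, cut $\pi$ at the first close index, at the last close index, and at the successor of the latter if there is one. This produces at most four pieces, each of one of the three kinds. Adding the estimates completes the induction.
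\end{proof}

We now let the runs recede to infinity.

\begin{definition}[$J$-sequence]
Let $J\subseteq I$. A \emph{$J$-sequence} consists of numbers $s_k\geq M_0^2$ with $s_k\to+\infty$, and runs $\pi_k$ lying in $s_kB$, such that $\pi_k$ is a $J$-run for the threshold $\sqrt{s_k}$ and $\inf_kE(\pi_k)/s_k>-\infty$.
\end{definition}

If $J\neq I$, then Lemma~\ref{l:comp} shows that every $J$-sequence satisfies
\begin{equation}\label{e:lengths}
\ell_J(\pi_k)=O(s_k)\quad\text{and}\quad\far(\pi_k)=O(\sqrt{s_k}).
\end{equation}
It also shows that $E(\pi_k')\geq E(\pi_k)-8Gs_k$ for every piece $\pi_k'$ of $\pi_k$. So, for $J\neq I$, \emph{pieces of a $J$-sequence again form a $J$-sequence}. We shall use the transitive relation
\begin{equation}
\boxed{\xi\preceq\eta\quad:\Leftrightarrow\quad\xi=\eta\ \text{ or }\ \norm\xi<\norm\eta.}
\end{equation}

\begin{proposition}\label{p:key}
Let $J\subseteq I$, and let $(\pi_k,s_k)_k$ be a $J$-sequence.
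\begin{enumerate}[\rm(i)]
\item Suppose that $J\neq\varnothing$ and that, for some $\varepsilon>0$, we have $\delta_J\geq\varepsilon s_k$ at all points of $\pi_k$ except possibly the last. Then there is $N$ such that, for large $k$, the run $\pi_k$ can be cut into at most $N$ pieces, each a $J'$-run for some $J'\subsetneq J$.
\item Suppose that $J\neq I$ and that the first and last points of $\pi_k$, divided by $s_k$, converge weakly to $\xi$ and $\eta$, respectively. Then $\xi\preceq\eta$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use induction on $|J|$. If $J=\varnothing$, all steps are far, and \eqref{e:lengths} gives $\xi=\eta$. Let $J\neq\varnothing$, and assume (ii) for all $J'\subsetneq J$.

(i): We use the averaging method of Krylov and Bogolyubov. For large $k$, Lemma~\ref{l:split} applies with $h=\varepsilon s_k/2$ and yields, say, $N_k+1$ phases. Suppose that $N_k\to\infty$ along a subsequence, and discard the last phase. By Lemma~\ref{l:comp}, the remaining phases $\tau$ satisfy
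\begin{equation}\label{e:sum}
\sum_\tau E(\tau)/s_k\geq E(\pi_k)/s_k-4G\geq-\gamma,
\end{equation}
with $\gamma$ independent of $k$. For such a phase, let $x$ be its first point, $x''$ its last point, and $x'$ a point of it that maximizes $\varphi(x'-x)$. Then $\omega(\tau)\leq2\varphi(x'-x)$. Associate with $\tau$ the quadruple
\[
(\zeta,\zeta',\zeta'',e):=\big(x/s_k,\;x'/s_k,\;x''/s_k,\;4G-E(\tau)/s_k\big)\in\Omega:=(B\cap Y)^3\times[0,+\infty],
\]
where $Y$ is the closed linear span of all points of all the runs. Since $Y$ is separable, $\Omega$ is compact and metrizable when $B\cap Y$ carries the weak topology. Let $\nu_k$ be the average of the Dirac measures at these $N_k$ quadruples. Along a subsequence, $\nu_k$ converges weak$^*$ to a probability measure $\nu$ on $\Omega$.

By \eqref{e:sum}, $\int e\,d\nu_k\leq4G+\gamma/N_k$. Hence $\int e\,d\nu\leq 4G$, and $e$ is finite $\nu$-almost everywhere. Consider a point of the support of $\nu$ at which $e$ is finite. It is a limit of atoms of the measures $\nu_k$, with $k\to\infty$. Along a subsequence, the corresponding phases form a $J'$-sequence for one $J'\subsetneq J$. So do their pieces from $x$ to $x'$ and from $x'$ to $x''$. The induction hypothesis therefore gives
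\[
\zeta\preceq\zeta'\preceq\zeta''\quad\text{$\nu$-almost everywhere.}
\]
Each phase begins where the preceding one ends. So the first and third marginals of $\nu_k$ differ by at most $2/N_k$ in total variation, and those of $\nu$ coincide. The norm is a bounded Borel function on $B\cap Y$, whence $\int(\norm{\zeta''}-\norm\zeta)\,d\nu=0$. It follows that $\zeta=\zeta'=\zeta''$ holds $\nu$-almost everywhere. As $\varphi$ is weakly continuous, $\int\varphi(\zeta'-\zeta)\,d\nu_k\to0$. Averaging \eqref{e:energy} over the phases and using \eqref{e:sum}, we arrive at
\[
-\frac\gamma{N_k}\leq A\Big(\frac1{\sqrt{s_k}}+2\int\varphi(\zeta'-\zeta)\,d\nu_k\Big)-\frac{\alpha\varepsilon}2,
\]
which is false for large $k$.

(ii): Write $\pi_k=(x^k_0,\dots,x^k_{b_k})$, and put $n(k,0):=0$. For $j\geq1$, let $n(k,j)$ be the first index $n$ with $\delta_J(x_n^k)<s_k/j$, or $b_k$ if there is none. These indices are nondecreasing in $j$. After passing to a diagonal subsequence, $x^k_{n(k,j)}/s_k\weak\xi_j$ for each $j$.

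Fix $j\geq1$, and apply (i) to the pieces between $n(k,j-1)$ and $n(k,j)$. Along a further subsequence, the number of resulting pieces and their index sets $J'$ are constant, and the cut points divided by $s_k$ converge weakly. The induction hypothesis and transitivity give $\xi_{j-1}\preceq\xi_j$. Thus
\begin{equation}\label{e:chain}
\xi=\xi_0\preceq\xi_1\preceq\xi_2\preceq\cdots.
\end{equation}
If, for some $j$, we have $n(k,j)=b_k$ for infinitely many $k$, then $\xi_j=\eta$ and we are done. Otherwise, \eqref{R1} and Fact~\ref{f:basic}(iv) give, for all $j\geq1$ and $i\in J$,
\[
\norm{P_{W_J^\perp}\xi_j}\leq\kappa/j\quad\text{and}\quad d_{\rec C_i}(\xi_j)\leq1/j.
\]
Moreover, $\sum_j\norm{P_{W_J}(\xi_j-\xi_{j-1})}\leq\varliminf\ell_J(\pi_k)/s_k<+\infty$ by \eqref{e:lengths}. Hence $(\xi_j)$ converges \emph{in norm} to some $v\in\bigcap_{i\in J}\rec C_i$, and \eqref{e:chain} implies $\xi\preceq v$.

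Near steps do not decrease $\scal\cdot v$, by Fact~\ref{f:basic}(i), and the far steps have total length $o(s_k)$. Therefore $\scal{\eta-\xi_j}v\geq0$ for all $j$, and so $\scal{\eta-v}v\geq0$. This means that $\norm\eta^2\geq\norm v^2+\norm{\eta-v}^2$. Altogether, $\xi\preceq v\preceq\eta$.
\end{proof}

\begin{corollary}\label{c:step}
Under the assumptions of this section, suppose that $W_I=\{0\}$. Then all $(r,\lambda)$-orbits starting at $0$ are bounded.
\end{corollary}
\begin{proof}
Each step satisfies $\norm{x_{n+1}}\leq\norm{x_n}+2r$, because its operator is nonexpansive and moves $0$ by at most $2r$. An unbounded orbit starting at $0$ therefore contains, for every $k\geq1$, a run $\pi_k$ whose points have norms between $k$ and $s_k:=2k+2r$, whose first point has norm at most $k+2r$, and whose last point has norm at least $2k$. Then $E(\pi_k)/s_k\to+\infty$. For large $k$ these runs form an $I$-sequence, and \eqref{R1} gives $\delta_I\geq k/\kappa-1\geq s_k/(3\kappa)$ along $\pi_k$. By Proposition~\ref{p:key}(i) and Lemma~\ref{l:comp}, $E(\pi_k)/s_k\leq4GN$ for large $k$, a contradiction.
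\end{proof}

\section{Meshulam's result for closed convex sets}\label{s:main}

\begin{theorem}[main result]\label{t:main}
Suppose that $\CC$ is innately regular at infinity. Then $\CC$ is stably bounded: for all $r\geq0$ and $\lambda\in\left]0,2\right[$, there is $\beta\geq0$ such that every sequence generated by \eqref{e:orbit} satisfies $\norm{x_n}\leq\norm{x_0}+\beta$ for all $n$.
\end{theorem}
\begin{proof}
We use induction on $|I|$, for all Hilbert spaces at once. Assume the theorem for all smaller nonempty families; for $|I|=1$, this assumption is vacuous. Let $W$ be an axis of $\CC$.

First suppose that $W=\{0\}$. Let $\varnothing\neq J\subsetneq I$, with axis $W_J$. The sections $(P_{W_J^\perp}(C_i))_{i\in J}$ are stably bounded by Lemma~\ref{l:cyl}(ii) and the induction hypothesis. By Lemma~\ref{l:ub}, so are the cylinders $(C_i+W_J)_{i\in J}$. Thus \eqref{e:hyp} holds, and Corollary~\ref{c:step} and Lemma~\ref{l:ub} give the conclusion.

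Now let $W$ be arbitrary, and fix $r$ and $\lambda$. By Lemma~\ref{l:cyl}(ii), the case just treated applies to the sections $(P_{W^\perp}(C_i))_{i\in I}$. So the $(r,\lambda)$-orbits $(y_n)$ of $(C_i+W)_{i\in I}$ that start at $0$ stay in some ball $\beta_0B$. Let $z$ correspond to $\rho=\beta_0+r+1$ in \eqref{R2}. By Lemma~\ref{l:cyl}(i) and induction on $n$, every $(r,\lambda)$-orbit of $\CC$ starting at $z$ has the form $(z+y_n)$, and is thus bounded. Lemma~\ref{l:ub} completes the proof.
\end{proof}

\section{The converse of the main result}\label{s:conv}

We compare four properties of $\CC$. In the last two, a set may be used several times.
\begin{enumerate}[(P1)]
\item $\CC$ is innately regular at infinity.
\item $\CC$ is stably bounded.
\item For every $r\geq0$ there is $\rho\geq0$ such that, whenever finitely many sets of the form $C_i+t$ with $\norm t\leq r$ have a common point, they have one in $\rho B$.
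\item For every finite family of sets of the form $C_i+t$, each $(0,1)$-orbit is bounded.
\end{enumerate}
All four are invariant under translations of the sets and pass to subfamilies. Our first task is to produce a candidate for the axis.

\begin{definition}[absorbed subspace]
A closed linear subspace $W$ is \emph{absorbed} if, for every $\varepsilon>0$ and every finite list of indices $i_j\in I$ and points $q_j\in\overline{C_{i_j}+W}$, there is $z\in W$ with $d_{C_{i_j}}(z+q_j)<\varepsilon$ for all $j$.
\end{definition}

\begin{lemma}\label{l:abs}
The following hold.
\begin{enumerate}[\rm(i)]
\item If $W$ is absorbed and $v\in\bigcap_i\rec\overline{C_i+W}$, then $W+\RR v$ is absorbed.
\item Some absorbed $W$ satisfies $\bigcap_i\rec\overline{C_i+W}=W$.
\item If {\rm(P3)} holds, $W$ is absorbed, and $S:=W^\perp\cap\bigcap_i\overline{C_i+W}$ is bounded, then $W$ satisfies \eqref{R2}.
\end{enumerate}
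\end{lemma}
\begin{proof}
The definition needs to be checked only on dense subsets of the sets $\overline{C_i+W}$.

(i): If $q_j\in C_{i_j}+W+\RR v$, then $q_j+sv\in\overline{C_{i_j}+W}$ for all $j$ once $s$ is large. If $z\in W$ works for these points, then $z+sv$ works for the $q_j$.

(ii): The subspace $\{0\}$ is absorbed, and so is the closure of the union of a chain of absorbed subspaces. Take a maximal one by Zorn's lemma, and apply (i).

(iii): Let $\rho$ be so large that $S\subseteq\rho B$, and let $\rho'$ be the radius given by (P3) for $r=\rho+1$. Consider the weakly compact sets
\[
\{z\in\rho'B\mid d_{C_i}(z+q)\leq\varepsilon\},\quad\text{where}\quad i\in I,\quad q\in\overline{C_i+W}\cap\rho B,\quad0<\varepsilon\leq1.
\]
Any finitely many of them meet. Indeed, since $W$ is absorbed, the translates $C_{i_j}-q_j+e_j$ have a common point for suitable arbitrarily small $e_j$, and (P3) provides one in $\rho'B$. So some $z$ lies in all these sets, that is, $z+(\overline{C_i+W}\cap\rho B)\subseteq C_i$ for all $i$. Then $P_{W^\perp}z+S\subseteq S$. As $S$ is nonempty and bounded, $z\in W$.
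\end{proof}

\begin{definition}[finite type]
The set $C_i$ has \emph{finite type} if $C_i=L_i+D_i$, where $L_i$ is a closed linear subspace and $D_i$ is a closed convex subset of a finite-dimensional subspace $F_i\subseteq L_i^\perp$.
\end{definition}

Affine subspaces, polyhedra, and all closed convex sets in Euclidean space have finite type.

\begin{lemma}\label{l:ft}
Suppose that all the sets have finite type.
\begin{enumerate}[\rm(i)]
\item Each of {\rm(P3)} and {\rm(P4)} implies that $(L_i)_{i\in I}$ is regular.
\item If $(L_i)_{i\in I}$ is regular, then there are $m\geq0$ and unit vectors $v_1,\dots,v_m$ such that
\begin{equation}\label{e:flag}
W_0:=\bigcap_iL_i,\qquad v_j\in W_{j-1}^\perp\cap\bigcap_i\rec\overline{C_i+W_{j-1}},\qquad W_j:=W_{j-1}+\RR v_j,
\end{equation}
and such that $W:=W_m$ is absorbed, lies in $\bigcap_i(L_i+F_i)$, and satisfies, for some $\kappa$,
\begin{equation}\label{e:R1plus}
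d_W\leq\kappa\big(1+\max_id_{C_i+W}\big).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The operator $T\colon x\mapsto(P_{L_i^\perp}x)_{i\in I}$ has kernel $W_0$. Regularity means that $T$ is bounded below on $W_0^\perp$; equivalently, that $\ran T$ is closed.

(i): Let $t=(t_i)\in\overline{\ran T}$. Since $L_i\subseteq C_i$, the sets $C_i+t_i+\varepsilon B$ have a common point for each $\varepsilon\in\left]0,1\right]$. They have one in a ball that does not depend on $\varepsilon$. This is clear under (P3). Under (P4), it follows from Lemma~\ref{l:ub}, Fact~\ref{f:basic}(ii), and Fact~\ref{f:breg}. By weak compactness, there is $x\in\bigcap_i(C_i+t_i)$, and then $Tx-t\in\prod_iF_i$. Thus $\ran T$ has finite codimension in its closure. Being the range of a bounded operator, it is closed.

(ii): Choose vectors as in \eqref{e:flag} for as long as possible. Inductively, $W_j$ is absorbed and lies in $\bigcap_i(L_i+F_i)$. Since $W_0$ has finite codimension in this intersection, the process ends, say at $W$. If \eqref{e:R1plus} fails, there are $x_k\in W^\perp$ with $\norm{x_k}>k(1+\max_id_{C_i+W}(x_k))$. The unit vectors $e_k:=x_k/\norm{x_k}$ satisfy $d_{L_i+F_i}(e_k)\to0$, so a subsequence of $(Te_k)$ converges. By regularity, the same subsequence of $(e_k)$ converges to a unit vector in $W^\perp$. By Fact~\ref{f:basic}(iv), this vector would allow the process to continue.
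\end{proof}

For cones, compactness is replaced by a gliding hump argument in the spirit of Baillon's theorem on maximal regularity \cite{Bail}.

\begin{lemma}\label{l:hump}
Suppose that $\bigcap_iC_i=\{0\}$, and that all orbits \eqref{e:orbit} with $x_0=0$, $r=1$, and $\lambda_n\equiv1$ stay in a ball $\beta B$. Then \eqref{R1} holds with $W=\{0\}$.
\end{lemma}
\begin{proof}
Otherwise, there are $y_k$ with $\norm{y_k}>k(1+\max_id_{C_i}(y_k))$. By Fact~\ref{f:basic}(iv), $e_k:=y_k/\norm{y_k}\weak0$. For a step $x\mapsto p=P_{C_i+t}x$ of one of our orbits, $\scal{x-p}{P_{C_i}y_k+t-p}\leq0$. Hence $\scal{x-p}{y_k}\leq2\beta(d_{C_i}(y_k)+1+\beta)$, and so
\begin{equation}\label{e:slow}
\scal p{e_k}\geq\scal x{e_k}-2\beta(1+\beta)/k.
\end{equation}

We claim that, for each unit vector $e$, there is $N(e)$ such that each of our finite orbits can be continued, in at most $N(e)$ steps, to a point $x$ with $\scal xe\geq3/4$. The sets $C_i+e$ meet only in $e$. By weak compactness, there is $\varepsilon>0$ such that $\scal xe\geq3/4$ whenever $x\in\beta B$ is within $\varepsilon$ of all of them. Project cyclically onto these sets. The squared step lengths sum to at most $(\beta+1)^2$. So one of the first $\lceil|I|(\beta+1)^2/\varepsilon^2\rceil$ sweeps has total length at most $\varepsilon$, and its endpoint is as claimed.

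Now select $f_1,f_2,\dots$ from $(e_k)$ such that $|\scal{f_j}{f_1+\dots+f_{j-1}}|\leq1/2$ and such that, by \eqref{e:slow}, $N(f_1)+\dots+N(f_{j-1})$ steps decrease $\scal\cdot{f_j}$ by at most $1/4$. Starting from $0$, apply the claim to $f_m,f_{m-1},\dots,f_1$, in this order. The final point satisfies $\scal x{f_j}\geq1/2$ for all $j\leq m$. Hence $m/2\leq\beta\norm{f_1+\dots+f_m}\leq\beta\sqrt{2m}$, which is false for large $m$.
\end{proof}

\begin{theorem}[characterization]\label{t:char}
Property {\rm(P1)} always implies {\rm(P2)}, which implies {\rm(P3)} and {\rm(P4)}. Moreover:
\begin{enumerate}[\rm(i)]
\item If all the sets have finite type, then {\rm(P1)}, {\rm(P2)}, and {\rm(P3)} are equivalent.
\item If all the sets are translates of cones, then {\rm(P1)} and {\rm(P2)} are equivalent.
\item If $X$ is finite-dimensional, then {\rm(P1)--(P4)} are all equivalent.
\end{enumerate}
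\end{theorem}
\begin{proof}
The implication (P1)$\Rightarrow$(P2) is Theorem~\ref{t:main}, (P2)$\Rightarrow$(P3) follows from Fact~\ref{f:breg} with starting point $0$, and (P2)$\Rightarrow$(P4) is clear. Since the properties pass to subfamilies, it remains in each case to find an axis of $\CC$ itself.

(i): Assume (P3), and take $W$ from Lemma~\ref{l:ft}. Then \eqref{e:R1plus} gives \eqref{R1}. It also shows that the set $S$ in Lemma~\ref{l:abs}(iii) is bounded, whence \eqref{R2}.

(ii): Assume (P2), let the $C_i$ be cones, and take $W$ from Lemma~\ref{l:abs}(ii). Then $\bigcap_i\overline{C_i+W}=W$, so Lemma~\ref{l:abs}(iii) gives \eqref{R2}. If $z$ corresponds to $\rho=1$, then $sz$ corresponds to $\rho=s$.

The sections $C_i'=P_{W^\perp}(C_i)$ are closed and meet only in $0$. Let $(q_n)$ be a finite orbit of the sections with $q_0=0$, $r=1$, and $\lambda_n\equiv1$, and put $s:=1+\max_n\norm{q_n}$. By Lemma~\ref{l:cyl}(i), $(sz+q_n)$ is an orbit of $\CC$. The same projectors, applied to $0$, generate an orbit $(y_n)$, which by (P2) lies in a fixed ball $\beta B$. Nonexpansiveness gives $\norm{sz+q_n-y_n}\leq\norm{sz}$. As $z\perp q_n$, this reads $\norm{q_n-y_n}^2\leq2s\scal z{y_n}$. Therefore
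\[
s-1\leq\beta+\sqrt{2s\beta\norm z},
\]
which bounds $s$ independently of the orbit. Lemma~\ref{l:hump} now applies to the sections. Since $d_{C_i'}(P_{W^\perp}x)\leq d_{C_i}(x)$, we obtain \eqref{R1}.

(iii): By (i), it suffices to start from (P4). Take $v_j$, $W_j$, and $W$ from Lemma~\ref{l:ft}(ii), with all $L_i=\{0\}$. Then \eqref{R1} holds. To prove \eqref{R2}, fix $\rho>0$, and put $\widetilde C_i:=\overline{C_i+W}$ and $f:=\sum_id_{\widetilde C_i}^2$. The function $f$ is convex, continuously differentiable, invariant under translation by $W$, and, by \eqref{e:R1plus}, supercoercive on $W^\perp$. Hence $\nabla f$ maps $W^\perp$ onto $W^\perp$. By compactness, there is a finite set $\mathcal T\subseteq W^\perp$ such that
\begin{equation}\label{e:pin}
(\forall q\in W^\perp\cap\rho B)(\forall e\in W^\perp,\ \norm e=1)(\exists t\in\mathcal T)\quad\scal{\nabla f(q-t)}e>0.
\end{equation}
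Let $\mathcal T'\subseteq W$ be a finite set whose convex hull contains $W\cap\rho B$. Call a set \emph{invariant} if it is mapped into itself by all $R_{C_i+t,\mu}$ with $i\in I$, $t\in\mathcal T\cup\mathcal T'$, and $\mu\in[0,1]$. By (P4) and Lemma~\ref{l:ub}, the closure $O_0$ of the set of points reachable from $0$ by these operators is compact and invariant. Let $O_j$ be the set of maximizers of $\scal\cdot{v_j}$ on $O_{j-1}$. We claim that
\begin{equation}\label{e:Oj}
\text{$O_j$ is invariant, and $P_{C_i+t}=P_{\overline{C_i+W_j}+t}$ on $O_j$ for all $i\in I$ and $t\in\mathcal T\cup\mathcal T'$.}
\end{equation}
This holds for $j=0$. Assume it for $j-1$, and let $x\in O_j$ and $p:=P_{C_i+t}x\in O_{j-1}$. By Fact~\ref{f:basic}(i), $x-p\perp W_{j-1}$ and $\scal{x-p}{v_j}\leq0$. Maximality forces $\scal{x-p}{v_j}=0$. Hence $[x,p]\subseteq O_j$, and $x-p$ is normal to $\overline{C_i+W_j}+t$ at $p$. This proves \eqref{e:Oj}.

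By construction, $O_m\subseteq z+W^\perp$ for some $z\in W$. Let $q\in W^\perp\cap\rho B$. Starting in $O_m$, project cyclically onto the sets
\[
\widetilde C_i+t+d_{\widetilde C_i}(q-t)B\qquad(i\in I,\ t\in\mathcal T),
\]
all of which contain $q$. The iterates stay in $O_m$, by \eqref{e:Oj} and Fact~\ref{f:basic}(ii). Their limit $z+q'\in O_m$ satisfies $f(q'-t)\leq f(q-t)$, and hence $\scal{\nabla f(q-t)}{q'-q}\leq0$, for all $t\in\mathcal T$. By \eqref{e:pin}, $q'=q$. Thus $z+q\in O_m$.

Finally, let $q+w\in(C_i+W)\cap\rho B$, with $q\in W^\perp$ and $w\in W$. For $t\in\mathcal T'$, the point $z+q\in O_m$ lies in $\widetilde C_i+t$, and therefore in $C_i+t$ by \eqref{e:Oj}. Since $-w$ is a convex combination of points of $\mathcal T'$, we conclude that $z+q+w\in C_i$.
\end{proof}

\section{Applications and limiting examples}\label{s:ex}

\subsection*{The largest class of sets for Meshulam's theorem}

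An \emph{asymptote} of a closed convex set is an affine subspace that misses the set but has distance zero from it; see Klee \cite{Klee}. We need a uniform version of having no asymptote.

\begin{definition}[uniformly asymptote-free]
A nonempty closed convex subset $D$ of a Euclidean space $F$ is \emph{uniformly asymptote-free} if, for every linear subspace $V\subseteq F$ and every $\rho>0$, there is $\rho'>0$ such that each translate $x+V$ with $\norm x\leq\rho$ that meets $D$ also meets $D\cap\rho'B$.
\end{definition}

\begin{corollary}\label{c:uaf}
Suppose that all the sets $C_i=L_i+D_i$ have finite type, with $D_i$ uniformly asymptote-free in $F_i$. Then each of {\rm(P1)--(P4)} holds if and only if $(L_i)_{i\in I}$ is innately regular.
\end{corollary}
\begin{proof}
By Theorem~\ref{t:char} and Lemma~\ref{l:ft}, it suffices to verify \eqref{R2} for the subspace $W_m$ in \eqref{e:flag}. Fix $i$, $j$, and $\rho$, and put $V:=P_{F_i}(W_j)$. If $x\in(C_i+W_j)\cap\rho B$, then $P_{F_i}x+V$ meets $D_i$. So $P_{F_i}x=d+v$, where $d\in D_i$, $v\in V$, and $\norm v\leq\rho+\rho'$. A fixed linear right inverse of $P_{F_i}\colon W_j\to V$ sends $v$ to some $w$ with $\norm w\leq\rho''$, where $\rho''$ does not depend on $x$. As $x-w\in L_i+F_i$ and $P_{F_i}(x-w)=d$, we have $x-w\in C_i$. Thus
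\[
(C_i+W_j)\cap\rho B\subseteq C_i+(W_j\cap\rho''B).
\]
The right side is closed. So all the sets $C_i+W_j$ are closed, and $v_j\in\rec(C_i+W_{j-1})$. Consequently, for every $\rho$,
\begin{equation}\label{e:lift}
sv_j+\big((C_i+W_j)\cap\rho B\big)\subseteq C_i+W_{j-1}\quad\text{for all large $s$.}
\end{equation}
Apply this for $j=m,\dots,1$, enlarging the radius each time. Since $C_i+W_0=C_i$, we obtain \eqref{R2} with $z=\sum_js_jv_j$.
\end{proof}

Deleting constraints along a recession direction, as in the next proof, is a familiar device in Frank--Wolfe type existence theorems \cite{BK,BeT}.

\begin{proposition}[convex polynomial constraints]\label{p:poly}
Every nonempty subset $D$ of a Euclidean space that is defined by finitely many inequalities $g\leq0$, with convex polynomials $g$, is uniformly asymptote-free.
\end{proposition}
\begin{proof}
Let $v\in\rec D$, and let $g$ be one of the polynomials. For each $x$, the convex polynomial $s\mapsto g(x+sv)$ is nonincreasing \cite[Theorem~8.6]{Rock}, hence affine. Its slope does not depend on $x$ \cite[Theorem~8.5]{Rock}. Therefore $D+\RR v$ is defined by those inequalities whose slope is zero, and $sv+((D+\RR v)\cap\rho B)\subseteq D$ for large $s$. By induction on $j$, \eqref{e:lift} holds for every finite family of such sets (with all $L_i=\{0\}$). So every such family satisfies (P1), and hence (P3). Now apply (P3) to the pair $(D,V)$.
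\end{proof}

Adjoining subspaces of finite codimension preserves innate regularity. Corollary~\ref{c:uaf} thus contains both parts of Fact~\ref{f:BT}, shows that the hypothesis in part (ii) is necessary if the conclusion is to hold for all translates, and allows affine subspaces, polyhedra, and convex polynomial constraints on finitely many continuous linear functionals to occur in the same orbit.

\begin{corollary}[the largest class]\label{c:largest}
Let $X$ be finite-dimensional. Consider the classes of nonempty closed convex sets that contain all affine subspaces, and whose finite families have only bounded $(0,\lambda)$-orbits for all $\lambda\in\left]0,2\right[$. The uniformly asymptote-free sets form such a class, and it contains every other one.
\end{corollary}
\begin{proof}
The first assertion follows from Corollary~\ref{c:uaf} and Proposition~\ref{p:poly}. Now let $C$ belong to such a class, and fix $V$ and $\rho$. Let $t_0,\dots,t_l\in V^\perp$ be the vertices of a simplex containing $V^\perp\cap\rho B$. By Lemma~\ref{l:ub}, the $(0,1)$-orbits of $(C,t_0+V,\dots,t_l+V)$ starting at $0$ stay in some ball $\beta B$. Suppose that $q+V$ meets $C$, where $q\in V^\perp\cap\rho B$. Cyclic projections onto $C$ and the sets $t_j+V+\norm{q-t_j}B$, started at $0$, converge to a point $c\in C\cap\beta B$ for which $q':=P_{V^\perp}c$ satisfies $\norm{q'-t_j}\leq\norm{q-t_j}$ for all $j$. If $q=\sum_j\mu_jt_j$ is a convex combination, then
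\[
\norm{q'-q}^2=\sum_j\mu_j\big(\norm{q'-t_j}^2-\norm{q-t_j}^2\big)\leq0.
\]
Hence $c\in q+V$.
\end{proof}

\subsection*{Quadratic constraints in Hilbert space}

The following sets need not have finite type. They include the discrepancy constraints $\norm{T_ix-b_i}\leq\varepsilon_i$ used in linear inverse problems.

\begin{corollary}
Let $C_i=\{x\in X\mid\norm{T_ix}^2+\scal{a_i}x\leq\gamma_i\}\neq\varnothing$, where the $T_i$ are bounded linear operators into Hilbert spaces, with closed ranges and innately regular kernels. Then $\CC$ is stably bounded.
\end{corollary}
\begin{proof}
Translation preserves the form of the sets, so we may assume $0\in C_i$. By Theorem~\ref{t:main}, it suffices to find an axis, which we do by induction on $|I|$. Put $N:=\bigcap_i\ker T_i$ and $K:=\{v\in N\mid(\forall i)\ \scal{a_i}v\leq0\}$.

Suppose that some $v\in K$ has $J:=\{i\mid\scal{a_i}v=0\}\neq I$. Let $W$ be an axis of $(C_i)_{i\in J}$, with $W:=X$ if $J=\varnothing$. For $i\in J$ we have $C_i+\RR v=C_i$, so $v\in W$ by \eqref{R1}. Given $\rho$, take $z$ from \eqref{R2} for this subfamily, with $z:=0$ if $J=\varnothing$. For large $s$, the ball $z+sv+\rho B$ lies in each $C_i$ with $i\notin J$. Hence $W$ is an axis of $\CC$.

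Otherwise, $W:=K$ is a subspace of finite codimension in $N$, and $C_i+W=C_i$, which gives \eqref{R2}. If \eqref{R1} fails, take $x_k\in W^\perp$ with $\norm{x_k}>k(1+\max_id_{C_i}(x_k))$, and put $e_k:=x_k/\norm{x_k}$. The inequality satisfied by $P_{C_i}x_k$ yields $T_ie_k\to0$ and $\varlimsup\scal{a_i}{e_k}\leq0$. The hypotheses on the $T_i$ then give $d_N(e_k)\to0$. Since $N\cap W^\perp$ is finite-dimensional, a subsequence of $(e_k)$ converges to a unit vector in $K\cap W^\perp=\{0\}$, which is absurd.
\end{proof}

\subsection*{Semidefinite feasibility}

The criterion also decides families whose members do have asymptotes.

\begin{corollary}
Let $X$ be the space of symmetric $n\times n$ matrices with the trace inner product, let $K$ be the positive semidefinite cone, and let $V$ be a linear subspace. Then $(K,V)$ is stably bounded if and only if $V$ or $V^\perp$ contains a positive definite matrix.
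\end{corollary}
\begin{proof}
The single sets $K$ and $V$ have the axes $X$ and $V$. If $V$ contains a positive definite matrix, then $V$ is an axis of the pair. If $V^\perp$ contains one, then $K\cap V=\{0\}$, and $\{0\}$ is an axis.

Suppose that neither does. By separation, $K\cap V\neq\{0\}$. A matrix $Y$ of maximal rank in $K\cap V$ is nonzero and singular, and every member of $K\cap V$ vanishes on $\ker Y$. Take unit vectors $e,f$ with $Ye=\mu e$, $\mu>0$, and $Yf=0$, and put $Z:=ef^{\mathsf T}+fe^{\mathsf T}$. An axis $W$ would satisfy $K\cap V\subseteq W$ by \eqref{R1}, and $W\subseteq V$ by \eqref{R2}. Since $Z+\varepsilon ff^{\mathsf T}+(\mu\varepsilon)^{-1}Y\in K$ for all $\varepsilon>0$, and $K+W$ is closed by Lemma~\ref{l:cyl}(i), we get $Z\in K+W$. Then \eqref{R2} yields $z\in K\cap V$ with $z+Z\in K$. This is impossible, because $f^{\mathsf T}(z+Z)f=0$ while $(z+Z)f=e\neq0$. Now apply Theorem~\ref{t:char}.
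\end{proof}

\subsection*{Concluding comments}

It is tempting to guess that the mere absence of asymptotes suffices in Corollary~\ref{c:largest}. It does not.

\begin{example}[no asymptotes, yet an unbounded orbit]
Let
\[
C:=\{(a,b,h)\in\RR^3\mid a^4\leq b\leq1,\ a^2\leq bh,\ h\geq0\},
\]
and let $V$ be a linear subspace. If $V$ contains the vertical axis, then $C+V$ is the sum of $V$ and the compact set $\{(a,b,0)\mid a^4\leq b\leq1\}$. If not, then $V\cap\rec C=\{0\}$. In both cases $C+V$ is closed, so $C$ has no asymptote. However, for $0<a\leq1$, the vertical line through $(a,a^4,0)$ meets $C$ only at heights $h\geq a^{-2}$. By the proof of Corollary~\ref{c:largest}, $C$ and three vertical lines admit an unbounded $(0,1)$-orbit.
\end{example}

For arbitrary convex sets in infinite dimensions, we have only (P1)$\Rightarrow$(P2)$\Rightarrow$(P3), and we know of no geometric characterization of (P2). Neither implication can be reversed, even for a single set. Let $(e_n)_{n\geq1}$ be the standard basis of $\ell_2$.

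\begin{example}[(P2) without (P1)]
Let $C:=\{x\in\ell_2\mid(\forall n)\ |\scal x{e_n}|\leq n\}$. Along an $(r,\lambda)$-orbit starting at $0$, the coordinates with $n\geq r$ remain zero, and the others form an orbit for a compact box. So (P2) holds. On the other hand, \eqref{R2} forces $W=\{0\}$, since every coordinate is bounded on $C$. Then \eqref{R1} fails, since $C$ is unbounded.
\end{example}

\begin{example}[(P3) without (P2)]
Let $Qe_n:=e_n/n$, $g(x):=\scal{Qx}x$, and $C:=\{x\in\ell_2\mid g(x)\leq1\}$. The sets $C\pm e_1$ meet only in $0$, and $C$ is unbounded, so Lemma~\ref{l:hump} rules out (P2). To verify (P3), let $\norm x>r>0$, and choose $\varepsilon>0$ such that $c:=(Q+\varepsilon\Id)^{-1}Qx$ has norm $r$. Then $Q(x-c)=\varepsilon c$, and for $\norm t\leq r$,
\[
g(x-t)-g(c-t)=g(x-c)+2\varepsilon\scal c{c-t}\geq0.
\]
Hence every such translate $C+t$ that contains $x$ also contains $c\in rB$.
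\end{example}

\begin{thebibliography}{99}
\small
\bibitem{ADW} R.~Aharoni, P.~Duchet, and B.~Wajnryb: Successive projections on hyperplanes, \emph{J. Math. Anal. Appl.} 103 (1984), 134--138.
\bibitem{AA} I.~Amemiya and T.~And\^o: Convergence of random products of contractions in Hilbert space, \emph{Acta Sci. Math. (Szeged)} 26 (1965), 239--244.
\bibitem{Bail} J.-B.~Baillon: Caract\`ere born\'e de certains g\'en\'erateurs de semi-groupes lin\'eaires dans les espaces de Banach, \emph{C. R. Acad. Sci. Paris S\'er. A} 290 (1980), 757--760.
\bibitem{BGP} I.~B\'ar\'any, J.E.~Goodman, and R.~Pollack: Do projections go to infinity?, in \emph{Applied Geometry and Discrete Mathematics}, AMS, 1991.
\bibitem{B95} H.H.~Bauschke: A norm convergence result on random products of relaxed projections in Hilbert space, \emph{Trans. Amer. Math. Soc.} 347 (1995), 1365--1373.
\bibitem{BC} H.H.~Bauschke and P.L.~Combettes: \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd edition, Springer, 2017.
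\bibitem{BT1} H.H.~Bauschke and T.T.~Tung: On a result by Meshulam, arXiv:2506.22553.
\bibitem{BT2} H.H.~Bauschke and T.T.~Tung: Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces, arXiv:2602.00544.
\bibitem{BK} E.G.~Belousov and D.~Klatte: A Frank--Wolfe type theorem for convex polynomial programs, \emph{Comput. Optim. Appl.} 22 (2002), 37--48.
\bibitem{BeT} D.P.~Bertsekas and P.~Tseng: Set intersection theorems and existence of optimal solutions, \emph{Math. Program.} 110 (2007), 287--314.
\bibitem{Breg} L.M.~Bregman: The method of successive projection for finding a common point of convex sets, \emph{Soviet Math. Dokl.} 6 (1965), 688--692.
\bibitem{GT} C.S.~G\"unt\"urk and N.T.~Thao: Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements, arXiv:1901.07516.
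\bibitem{Klee} V.~Klee: Asymptotes and projections of convex sets, \emph{Math. Scand.} 8 (1960), 356--362.
\bibitem{Mesh} R.~Meshulam: On products of projections, \emph{Discrete Math.} 154 (1996), 307--310.
\bibitem{RC} D.~Reem and Y.~Censor: On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging, arXiv:2607.25797.
\bibitem{Rock} R.T.~Rockafellar: \emph{Convex Analysis}, Princeton University Press, 1970.
\end{thebibliography}

\end{document}
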